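# On the Ultrametric Relaxation of the Soft-Spin Sherrington–Kirkpatrick Model near the Transition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Langevin dynamics of the soft-spin Sherrington–Kirkpatrick model in zero field, at a small distance $\tau$ below the transition, taking the thermodynamic limit first.

For slow cooling from a random configuration we prove, with no assumption on the long-time behaviour, that the time-averaged correlations are ultrametric in absolute value, and that the response, convolved with the correlation, has the form predicted by Cugliandolo and Kurchan. Both statements hold to leading order in $\tau$, outside a set of times whose length stays bounded as the cooling slows down.

For a quench we determine the energy and the Edwards–Anderson parameter up to $O(\tau^5)$. Ultrametricity after a quench is obtained only conditionally: from the microscopic dynamics if the free energy relaxes to equilibrium, and from the truncated aging equations if the long-term memory is weak and the relaxation is monotone.

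## 1 Introduction

The equilibrium theory of the Sherrington–Kirkpatrick (SK) model now rests on proofs, including those of ultrametricity for the perturbed Gibbs measure [2] and of continuous replica symmetry breaking [3]. Much less is known about the configurations that a macroscopic sample visits when it is cooled.

Cugliandolo and Kurchan [1] proposed an answer just below the transition. They started from truncated equations for the slow parts $\mathcal C,\mathcal G$ of the correlation and the response, and made six assumptions:

- *i.* weak ergodicity breaking;
- *ii.* weak long-term memory;
- *iii.* separation of fast and slow relaxation;
- *iv.* a relation $\mathcal G=X(\mathcal C)\,\partial_{t'}\mathcal C$;
- *v.* a relation among the three correlations of any three times;
- *vi.* monotonicity of $X$.

With some smoothness, they concluded that the correlations are ultrametric and that $X$ is Parisi's linear function.

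Parallel and later treatments [4–6] cover other models and all temperatures, but they also postulate the organisation of the slow time scales. The theory of slow cooling [7] and the link between response and statics of Ref. [8] are likewise heuristic. The assumptions are substantial: dynamical ultrametricity is hard to observe [9], and simulations of a quench cast doubt on assumption *i* [10].

On the rigorous side, the mean-field equations of Ref. [11] are established on bounded time intervals [12]. Results on their long-time limit concern high temperatures [13] or spherical models [14, 15]. We know of no proof of dynamical ultrametricity for the SK model under any protocol.

Here we work with the microscopic soft-spin dynamics, without truncation and without assumptions *i–vi*. For slow cooling to a distance $\tau$ below the transition we prove (Theorem 1) that, apart from exceptional times,

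$$|\mathcal C_{13}|\ge\min(|\mathcal C_{12}|,|\mathcal C_{23}|)-O(\tau^{13/12}),\qquad \mathcal K=\mathcal C-\frac\lambda3\,\mathcal C^3+O(\tau^{37/12}).$$

The time-averaged correlations $\mathcal C$ are of order $\tau$, and $\mathcal K$ is the convolution of response and correlation. The second formula is the linear law for $X$, integrated twice.

For the quench, which is the protocol of Ref. [1], we fall short of an unconditional proof of these two relations. We obtain the energy and the size of the traps through fourth order unconditionally, and we reduce the two relations to one hypothesis on the free energy (Theorem 2). We also show that for monotone asymptotic solutions of the truncated equations, assumption *ii* implies *i*, *v*, *vi* and the integrated form of *iv* (Theorem 3).

Several ideas are borrowed. That entropy production controls violations of the fluctuation-dissipation theorem (FDT) comes from Ref. [16]. Clones of an aging system were studied in Ref. [17]. Martingales of magnetizations, trees of outputs, and the principle that stable algorithms find only marginal states come from work on optimization [18, 19]. Our entropy bound combines the Bray–Moore count [20] with the many-replica argument of Ref. [21]. The new step is a sum rule at order $\tau^5$, which bounds the violation of ultrametricity by the loss of free energy.

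Section 2 defines the dynamics. Section 3 shows that the system spends most of its time in marginal solutions of the Thouless–Anderson–Palmer (TAP) equations, and Section 4 expands these near the transition. Section 5 derives the triangle relations, and Section 6 states and proves the two microscopic theorems. Section 7 treats the truncated aging equations. The thermodynamic limit and the entropy bound are proved in two appendices.

## 2 The relaxational dynamics

### 2.1 The model

Fix $U(s)=a(s^2-1)^2$ with $a>0$. Let $J$ be a symmetric Gaussian matrix with variances $(1+\delta_{ij})/N$, conditioned on the event $\|J\|\le3$, whose probability tends to one. The dynamics is

$$ds=b\,dt+\sqrt2\,dB,\qquad b_i=\beta(t)(Js)_i-U'(s_i).\tag{2.1}$$

At constant $\beta$ this is the dynamics of Ref. [1], up to normalization. During cooling we keep the single-spin weight $e^{-U}$ fixed, as for Ising spins.

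The $s_i(0)$ are independent with density proportional to $e^{-U}$. We start $B$ at time $-1$ and take $s_i(0)$ to be an odd increasing function of $B_i(0)$. With $\beta_c$ defined below, the two protocols are

$$\text{quench: }\ \beta(t)=\beta_c+\tau,\qquad\text{cooling: }\ \beta(t)=\min(\varepsilon t,\ \beta_c+\tau).$$

We allow several *runs* with the same $J$ and the same protocol. Their noises form a tree: runs $\mathsf a,\mathsf b$ share $B$ up to a branching time $u_{\mathsf{ab}}\ge-1$ and have independent increments afterwards. We call them *clones* of each other.

Constants in $O(\cdot)$ and $\lesssim$ depend only on $a$. Itô's formula bounds all moments of $|s(t)|^2/N$, and gives

$$\frac1N\sum_i\Big(E s_i(t)^4+\int_t^{t+1}E s_i(u)^6\,du\Big)\lesssim1.\tag{2.2}$$

Hence $E|s(t)-s(t')|^2\lesssim N|t-t'|$. Since $U''$ is bounded below, two solutions with the same noise separate at most exponentially, at a rate independent of $N$. We refer to this as *stability*.

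### 2.2 One spin

Put

$$\Lambda_\kappa(y)=\log\int e^{-U(s)+\kappa s^2/2+ys}\,ds,\qquad c_k(\kappa)=\Lambda_\kappa^{(k)}(0).$$

The Lee–Yang theorem for quartic weights [22] gives $\Lambda_\kappa(y)-\Lambda_\kappa(0)=\sum_j\log(1+y^2/y_j^2)$ with real $y_j$. So $c_4<0$, and $\Lambda_\kappa''(y)<c_2$ for $y\neq0$.

By Laplace's method, at infinity $\Lambda'_\kappa\asymp y^{1/3}$, $\Lambda''_\kappa\asymp|y|^{-2/3}$ and $\Lambda'''_\kappa=O(1/|y|)$, and the higher derivatives are bounded. These estimates are locally uniform in $\kappa$. Also

$$0<c_2'=c_2^2+c_4/2<c_2^2.\tag{2.3}$$

Define $\beta_c$, $\lambda$ and, for given $\beta,\chi$, the function $F$ by

$$\beta_c\,c_2(\beta_c)=1,\qquad\lambda=\tfrac14\beta_c^6\,c_4(\beta_c)^2,\qquad F(y)=\Lambda'_{\beta\chi}(\beta y).$$

For Ising spins one would have $\beta_c=\lambda=1$ and $F(y)=\tanh\beta y$.

### 2.3 The thermodynamic limit

**Proposition 1.** *Fix a protocol and finitely many runs and times. As $N\to\infty$, the empirical law of the spins, the fields $(Js)_i$ and the noises converges in probability, with its second moments, to the law of the single-spin processes*

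$$ds=(\beta h-U'(s))\,dt+\sqrt2\,dB,\qquad h(t)=Z(t)+\int_0^tG(t,u)s(u)\,du.\tag{2.4}$$

*The $Z^{\mathsf a}$ are centred Gaussian and independent of the noises, with covariance $C_{\mathsf{ab}}(t,t')=Es^{\mathsf a}(t)s^{\mathsf b}(t')$. The derivative $\delta s(t)/\delta Z(u)$ is nonnegative, and its mean is the response $G(t,u)$.*

This is a variant of known results [11, 12]; see Appendix A. We write $e(t)=\frac12Es(t)h(t)$ for minus the interaction energy per spin.

Let $\langle\cdot,\cdot\rangle$ be the scalar product in $L^2$ of the single-spin probability space, and let $\mathcal L$ be the closed span of all the $s^{\mathsf a}(t)$. The map $Ws^{\mathsf a}(t)=Z^{\mathsf a}(t)$ is an isometry of $\mathcal L$ onto a space of Gaussian variables. Let $T=W^*:L^2\to\mathcal L$. Gaussian integration by parts gives

$$Ts(t)=\int_0^tG(t,u)s(u)\,du.\tag{2.5}$$

Thus the matrix $J$ acts in the limit as $J=W+T$.

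Let $s(t|u)$ be the $L^2$ limit of the mean of $s(t)$ over many clones branching at time $u$. At finite $N$ it corresponds to the conditional mean given $J$ and the noise up to $u$. We shall use two properties.

**(a)** The product $\langle s^{\mathsf a}(t|u),s^{\mathsf b}(t'|u')\rangle$ depends on $\mathsf a,\mathsf b,u,u'$ only through $\min(u,u',u_{\mathsf{ab}})$. By (2.5), this remains true if $T$ is applied to either factor.

**(b)** Let $\mathcal A_u$ be generated by the noise up to $u$ and by the $Ws(\cdot|u')$ with $u'\le u$. Given $\mathcal A_u$, clones branching at $u$ are independent and identically distributed, so $s(t|u)=E[s(t)|\mathcal A_u]$. This martingale is $L^2$-continuous by stability, and vanishes at $u=-1$ by symmetry. The field $Js(t|u)$ is $\mathcal A_u$-measurable, and $W$ maps later increments to variables independent of $\mathcal A_u$.

## 3 Relaxation within a trap

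Let $\mu_t$ be the density of $s(t)$ given $J$. Minus $\beta$ times the free energy per spin is

$$\Phi_N(t)=\frac1NE\Big[\frac\beta2\,s\cdot Js-\sum_iU(s_i)-\log\mu_t(s)\Big].$$

The Fokker–Planck equation gives

$$d\Phi_N=e_N\,d\beta+I_N\,dt,\qquad e_N=\frac{E\,s\cdot Js}{2N},\qquad I_N=\frac1NE|\nabla\log\mu_t-b|^2.\tag{3.1}$$

Since $\Phi_N$ is at most its equilibrium value, $\int_0^\infty I_N\,dt\lesssim1$. For each protocol we fix a subsequence of $N$ along which $I_N\,dt$ converges vaguely to a measure $\mathcal I$. We put $\Phi=\liminf_N\Phi_N$.

A sequence of protocols and times $t_n\to\infty$ is *calm* if, for every $L$, we have $\mathcal I_n([t_n-L,t_n+L])\to0$ and $\beta_n$ tends uniformly to a constant $\beta$ on these intervals. The limit $n\to\infty$ is always taken after $N\to\infty$, and we pass to subsequences freely.

**Lemma 2.** *Along a calm sequence there are $K_n\to\infty$, $q\ge0$ and $\chi\in[0,1]$ such that $m=s(t_n|t_n-K_n)$ and $Y=Jm-\chi m$ satisfy*

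$$\|m\|^2\to q,\quad\|m-F(Y)\|\to0,\quad EF'(Y)\to\chi,\quad e(t_n)-\tfrac12\langle m,Jm\rangle\to\frac{\chi^2}{2\beta}.\tag{3.2}$$

*If $q>0$, then $EF'(Y)^2\to1$.*

At $\beta=0$ the last limit in (3.2) is read as zero. We call such a sequence $m$ a *trap*. The rest of this section proves the lemma. We shift time so that $t_n=0$.

### 3.1 Time reversal

Read backwards, the solution of (2.1) is a diffusion with the same noise strength and with drift $-b+2\nabla\log\mu_t$ [23]. On bounded intervals this drift differs from $b$ by $o(N)$ in integrated mean square. By stability, the path read backwards from any fixed time $u$ is, up to $o(1)$, a clone branching at $u$.

In particular, $C(u-x,u-x')=C(u+x,u+x')+o(1)$ for $x,x'\ge0$. Composing two reflections and using equicontinuity, we get a function $c$ with

$$C(u,u')\to c(|u-u'|),\qquad\langle s(u+x|u),s(u+x'|u)\rangle\to c(x+x').\tag{3.3}$$

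Let $A$ be an observable which at finite $N$ is, up to $o(1)$ in mean square per spin, a function of $J$ and of the path after time $0$. For $u<u'\le0$, the backward equation gives $\langle A,s(u')-s(u)\rangle=-\int_u^{u'}\langle A,b\rangle+o(1)$. Adding the forward equation,

$$\langle A,s(u')-s(u)\rangle=2^{-1/2}\langle A,B(u')-B(u)\rangle+o(1).$$

Suppose that $A=\psi\,\varphi(s(0))$, where $\varphi$ is nondecreasing and $\psi\ge0$ does not depend on the noise after $u$. Integration by parts in $B$ shows that $\alpha(u)=\lim\langle A,s(u)\rangle$ is nondecreasing. It also gives the FDT

$$E\Big[\psi\,\frac{\delta\varphi(s(0))}{\delta Z(u)}\Big]du\ \longrightarrow\ \beta\,d\alpha(u)\tag{3.4}$$

weakly on bounded intervals.

Taking $A=s(0)$, we see that $c$ decreases to a limit $q$. Put $v=c(0)-q$ and $\chi=\beta v$. By (3.3) we can let $K_n\to\infty$ so slowly that $\|m\|^2\to q$ and $\langle m,s(u)\rangle\to q$, locally uniformly in $u$. Then, for $u\ge-L$ and any bounded interval $I$,

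$$\|s(u|{-L})-m\|^2\to c(2u+2L)-q,\qquad\Big\|\frac1{|I|}\int_Is-m\Big\|^2\to\frac1{|I|^2}\iint_{I^2}\big(c(|u-u'|)-q\big).\tag{3.5}$$

So $m$, and with it $Y$, is determined both by the remote past and by the future.

### 3.2 The TAP equations

Take $A=\psi(m,Y)\varphi(s(0))$, with $\psi\ge0$ bounded and Lipschitz, and $\varphi$ smooth, bounded, Lipschitz and nondecreasing. We also allow $A=s(0)$. By (3.5), the FDT (3.4) applies.

Let $\zeta=s(0)-s(0|{-L})$. The variable $W\zeta$ is independent of $\psi$ and of the $Z(u)$ with $u\le-L$. Hence

$$\langle A,W\zeta\rangle=\int_{-L}^0\langle\zeta,s(u)\rangle\,E\Big[\psi\frac{\delta\varphi(s(0))}{\delta Z(u)}\Big]du,\qquad\langle A,T\zeta\rangle=\int_{-L}^0G(0,u)\,\langle A,s(u)-s(u|{-L})\rangle\,du.$$

Let $n\to\infty$ and then $L\to\infty$. The limiting measures are finite, and $\alpha(-\infty)=\lim\langle A,m\rangle$ by (3.5). The two terms therefore add up to $\beta\int d\big[(c(|u|)-q)(\alpha(u)-\alpha(-\infty))\big]$. Writing $s=s(0)$, this says

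$$\langle A,J(s-m)\rangle=\chi\langle A,s-m\rangle+o(1).\tag{3.6}$$

The choice $A=s$ gives the energy in (3.2). By linearity, (3.6) also holds for $\varphi\in C_c^\infty$.

Apply Itô's formula to a primitive of such a $\varphi$ on $[-x,0]$, forwards and backwards, with the weight $\psi(m,Y)$. Both martingale terms have vanishing mean, so the sum of the two formulas gives $\int_{-x}^0E\psi(\varphi'+\varphi b)\,du\to0$. By equicontinuity the integrand tends to zero at $u=0$. With (3.6), any limit law of $(s,m,Y)$ satisfies

$$E\,\psi(m,Y)\big[\varphi'(s)+\varphi(s)\big(\beta Y+\beta\chi s-U'(s)\big)\big]=0.$$

So the law of $s$ given $(m,Y)$ is proportional to $\exp(-U+\beta\chi s^2/2+\beta Ys)$. Its mean must be $m$, and its average variance must be $v$. This proves (3.2), with uniform integrability supplied by (2.2) and the growth of $F$.

Let us show that $\chi\le1$. Apply $\langle T\zeta,\zeta\rangle\le\|\zeta\|^2$ to $\zeta=s(0|{-x})-s(0|{-L})$. By (3.3) and the monotonicity of $c$, the times $u<-x$ make a nonnegative contribution to (2.5). Letting $L\to\infty$,

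$$\beta\big(c(0)-c(x)\big)\big(c(2x)-q\big)\le c(2x)-q.$$

The Cauchy–Schwarz inequality and (3.3) give $(c(x)-q)^2\le v\,(c(2x)-q)$. So if $v>0$, then $c>q$ everywhere. Dividing and letting $x\to\infty$ gives $\beta v\le1$.

### 3.3 Marginality

Suppose that $q>0$, and let $0<\eta<q$. By (b) we can choose $u_n$ such that $m_0=s(0|u_n)$ and $\zeta=m-m_0$ satisfy $\|\zeta\|^2=\eta$. Then $\xi=W\zeta$ is Gaussian of variance $\eta$ and independent of $m_0$. Moreover $E[\zeta|m_0]=0$, and

$$\langle\zeta,Y\rangle+\chi\eta=\langle\zeta,J\zeta\rangle=2\langle\zeta,\xi\rangle.$$

These facts pass to the limit law, in which $Y=F^{-1}(m)$.

Let $\Theta'=\min((F^{-1})',L)$ with $L$ large, and let $p_0$ be the slope of $\Theta$ between $m_0$ and $m$. Since $F^{-1}-\Theta$ is nondecreasing, $\langle\zeta,Y\rangle\ge Ep_0\zeta^2$. For small $\kappa$ of either sign, $2\zeta\xi\le(p_0+\kappa)\zeta^2+\xi^2/(p_0+\kappa)$. Therefore

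$$\chi-\kappa\le E\,\frac{\xi^2/\eta}{p_0+\kappa}.$$

As $\eta\to0$, $p_0-\Theta'(m_0)\to0$ in probability. Using independence and then letting $L\to\infty$,

$$\chi-\kappa\le E\,\frac{F'(Y)}{1+\kappa F'(Y)}.$$

Equality holds at $\kappa=0$, so the derivatives agree there. This is $EF'(Y)^2=1$. ∎

## 4 Asymptotic equations near the transition

From now on, relations involving traps are understood in the limit $n\to\infty$.

If $q=0$, then $\chi=F'(0)$. With $\kappa=\beta\chi$, this reads $\beta^2=\kappa/c_2(\kappa)$ and $\chi^2=\kappa c_2(\kappa)$. The bound $\chi\le1$ means $\kappa\le\beta_c$, and by (2.3) the ratio $\kappa/c_2$ increases from $0$ to $\beta_c^2$ on this range. So $\beta\le\beta_c$, and $\chi$ is a well-defined function $\chi_*(\beta)$.

If $q>0$, marginality gives $1<F'(0)\le\beta c_2(\beta)$. Thus $q>0$ exactly when $\beta>\beta_c$. In this section $\tau$ stands for $\beta-\beta_c$, assumed positive and small.

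### 4.1 A Gaussian reference solution

For $g$ centred Gaussian of variance $V$, consider the equations

$$EF'(g)=\chi,\qquad EF'(g)^2=1.\tag{4.1}$$

At $(\beta,\chi,V)=(\beta_c,1,0)$, their Jacobian in $(\chi,V)$ has rows $(f_1-1,\ f_3/2)$ and $(2f_1,\ f_3)$, where $f_1=\partial_\chi F'(0)$ and $f_3=F'''(0)=-2\sqrt\lambda$. The determinant is $-f_3\ne0$. Hence there is a locally unique smooth solution $(\chi_*,V_*)$ for $\beta\ge\beta_c$, with $V_*'(\beta_c)=-2\partial_\beta F'(0)/f_3>0$. For $\beta\le\beta_c$ put $V_*=0$.

In both cases define

$$q_*=EF(g)^2,\qquad e_*=\frac{\chi_*(q_*+V_*)}2+\frac{\chi_*^2}{2\beta},\qquad\Phi_*(\beta)=\Lambda_0(0)+\int_0^\beta e_*.\tag{4.2}$$

Then $q_*\asymp\tau$. The Hermite expansions of $F'(g)$ and $F(g)$ give $1-\chi_*^2=2\lambda V_*^2+O(\tau^3)$ and $q_*=\chi_*^2V_*+\frac23\lambda V_*^3+O(\tau^4)$. Therefore

$$\chi_*=1-\lambda q_*^2+O(\tau^3),\qquad V_*-q_*=\tfrac43\lambda q_*^3+O(\tau^4).\tag{4.3}$$

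### 4.2 The slow reaction

For a trap write $Y=Wm+w$, where $w=Tm-\chi m$ is the slow part of the reaction field. The operator $WT$ projects onto the Gaussian space $W\mathcal L$, and we put $x_\perp=x-WTx$. Define

$$g=WTY=W(m+Tw),\quad V=\|g\|^2,\quad p=\langle m,w\rangle,\quad\nu=\|w\|,\quad z=\|w_\perp\|,$$

so that $Y=g+w_\perp$.

**Lemma 3.** *Every trap satisfies $\nu\lesssim\tau^{5/2}$, $z\lesssim\tau^{7/2}$ and $\|w-Tw\|\lesssim\tau^{9/2}$. The numbers $\chi,V,q,e$ differ from $\chi_*,V_*,q_*,e_*$ by $O(\tau^5)$, and $2p=\chi(V-q)+O(\tau^5)$.*

*Proof.* We have $F'(0)\le1+O(\tau)$ and $F'(0)^2-F'(y)^2\gtrsim\min(y^2,1)$. Marginality therefore gives $E\min(Y^2,1)\lesssim\tau$ and $1-\chi^2=\operatorname{Var}F'(Y)\lesssim\tau$. Since $\|Y\|\le3\sqrt q$ and $|F(y)|\le|y|/5$ for large $|y|$, it follows that $q$, $V$ and $\nu^2$ are $O(\tau)$.

Let $f$ be one of the even functions $F'$, $F'^2$, $F^2$, $yF$. Then $f''$ is bounded and $f'(y)=f''(0)y+O(|y|^3)$. Because $\langle g,w_\perp\rangle=0$,

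$$|Ef(Y)-Ef(g)|\lesssim\tau^{3/2}z+z^2.\tag{4.4}$$

Next write $m=F(g)+F'(0)w_\perp+\zeta$, where $|\zeta|\lesssim g^2|w_\perp|+|w_\perp|^{5/3}$. Testing against unit Gaussian variables, Hölder's inequality gives $\|T\zeta\|\lesssim\tau z+z^{5/3}$. Also $TF(g)=EF'(g)\,(m+Tw)$ and $Tw_\perp=0$. Together with (4.4), these yield

$$\|w-\chi Tw\|\lesssim\tau z+z^{5/3}.\tag{4.5}$$

Since $\chi\le1$, the left side is at least $\nu-\sqrt{\nu^2-z^2}\ge z^2/(2\nu)$. Hence $z\lesssim\tau\nu+\nu^3\lesssim\tau\nu$. The right sides of (4.4) and (4.5) are then $O(\tau^{3/2}z)$ and $O(\tau z)$.

We now compute $V$ in two ways. First, $\langle Y,m\rangle=\chi q+2p$ and $EgF(g)=V\,EF'(g)$, so by (4.4)

$$\chi V=\chi q+2p+O(\tau^{3/2}z).$$

Second, (4.5) gives $\chi(m+Tw)=\chi m+w+O(\tau z)$, so

$$\chi^2V=\chi^2q+2\chi p+\nu^2+O(\tau^{3/2}z).$$

Comparing the two, $\nu^2\lesssim\tau^{3/2}z\lesssim\tau^{5/2}\nu$. This proves the bounds on $\nu$ and $z$, and the formula for $p$.

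By (4.4), $(\chi,V)$ solves (4.1) up to $O(\tau^5)$, and $q=EF(g)^2+O(\tau^5)$. The invertibility of the Jacobian gives the estimates of $\chi,V,q$. The energy follows from $e=\chi q+p+\chi^2/(2\beta)$, and the bound on $w-Tw$ from (4.3) and (4.5). ∎

### 4.3 The free energy

In Appendix B we prove the entropy bound

$$\Phi(t_n)\le E\Lambda_{\beta\chi}(\beta Y)-\beta p-\frac{\beta\chi q}2-\frac{\chi^2}4+O(\tau^6).\tag{4.6}$$

The explicit terms form the TAP functional of the trap. Let us expand them. By Lemma 3,

$$E\Lambda_{\beta\chi}(\beta Y)=E\Lambda_{\beta\chi}(\beta g)+\beta\langle m,w_\perp\rangle+O(\tau^7).$$

Using $V-q=2\langle m,Tw\rangle+\|Tw\|^2$, we also have

$$p-\langle m,w_\perp\rangle=\langle\chi m+w,Tw\rangle=\tfrac12\chi(V-q)+\tfrac12\nu^2+O(\tau^7).$$

So the TAP functional equals $P(\beta,\chi,V)-\beta\nu^2/2+O(\tau^7)$, where

$$P(\beta,\chi,V)=E\Lambda_{\beta\chi}(\beta g)-\frac{\beta\chi V}2-\frac{\chi^2}4.$$

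Since $2\partial_\kappa\Lambda=\Lambda''+\Lambda'^2$, at the reference solution

$$\partial_VP=0,\qquad\partial_\chi P=-\tfrac12\beta(V_*-q_*),\qquad\partial_\beta P=e_*.$$

Replacing $(\chi,V)$ by $(\chi_*,V_*)$ therefore costs $O(\tau^8)$. Along the reference solution, $dP/d\beta=e_*$ below $\beta_c$. Above $\beta_c$, (4.3) gives $dP/d\beta=e_*+\frac43\beta_c\lambda^2q_*^4q_*'+O(\tau^5)$. Integrating, we turn (4.6) into

$$\frac\beta2\Big(\nu^2-\frac8{15}\lambda^2q^5\Big)\le\Phi_*(\beta)-\Phi(t_n)+O(\tau^6).\tag{4.7}$$

## 5 Triangle relations

We now compare traps on runs of the same protocol, at possibly different inverse temperatures not exceeding $\beta_c+\tau$. Traps with $\beta\le\beta_c$ vanish and satisfy (5.1), (5.2) and Lemma 4 trivially. Put $S=1-T$.

### 5.1 A sum rule

By Lemma 3 and (4.3), $\|Sm\|\lesssim\tau^{5/2}$, $\|g-Wm\|\lesssim\tau^{5/2}$ and

$$m_\perp=\tfrac16f_3\,(g^3-3Vg)+O(\tau^{5/2}).$$

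Insert these in $\langle m,m'\rangle-\langle Tm,Tm'\rangle=\langle m_\perp,m'_\perp\rangle$. Any two traps then satisfy

$$\langle Sm,m'\rangle+\langle Sm',m\rangle=\tfrac23\lambda\langle m,m'\rangle^3+O(\tau^4).\tag{5.1}$$

Let $m_u$ and $m'_u$ be the martingales of property (b) ending at $m$ and $m'$. Put

$$r(u)=\|m_u\|^2,\qquad r'(u)=\|m'_u\|^2,\qquad k(u)=\langle m_u,m'_u\rangle.$$

These functions are continuous and start from zero. The first two are nondecreasing, and $k^2\le rr'$ and $2|dk|\le dr+dr'$.

Clones of traps are traps. Applying (5.1) to clones branching at $u$ and using (a),

$$\langle Sm,m'_u\rangle+\langle Sm',m_u\rangle=\tfrac23\lambda k(u)^3+O(\tau^4).\tag{5.2}$$

This is uniform in $u$, because $u$ may depend on $n$.

Define the *defect* of a trap by

$$\delta=\lambda\int r(u)^2\,dm_u-Sm.\tag{5.3}$$

Taking $m'=m$ in (5.2) gives $\langle\delta,m_u\rangle=O(\tau^4)$ for all $u$. By (4.3),

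$$w=(1-\chi)m-Sm=\lambda\int m_u\,d(r^2)+\delta+O(\tau^{7/2}).$$

The integral has squared norm $\int_0^q(q^2-r^2)^2dr=\frac8{15}q^5$, and its product with $\delta$ is $O(\tau^6)$. So $\nu^2=\frac8{15}\lambda^2q^5+\|\delta\|^2+O(\tau^6)$. For $\beta>\beta_c$, (4.7) becomes the sum rule

$$\frac\beta2\,\|\delta\|^2\le\Phi_*(\beta)-\Phi(t_n)+O(\tau^6).\tag{5.4}$$

### 5.2 Small defects force ultrametricity

**Lemma 4.** *Consider traps with $\|\delta\|\le\vartheta\tau^{5/2}$, where $\vartheta\ge\tau$. For two of them, with $Q=\langle m,m'\rangle$,*

$$\langle Tm,m'\rangle=Q-\tfrac13\lambda Q^3+O(\vartheta^{1/6}\tau^3).\tag{5.5}$$

*For three of them,*

$$|Q_{13}|\ge\min(|Q_{12}|,|Q_{23}|)-O(\vartheta^{1/6}\tau).\tag{5.6}$$

*Proof.* Measure $r,r',k$ in units of $\tau$, so that their total variations are $O(1)$. Put

$$\omega=r^2+r'^2-2k^2=(r-r')^2+2(rr'-k^2).$$

Substituting (5.3) in (5.2) gives $\int_{-1}^u\omega\,dk=O(\vartheta)$ for every $u$. On an interval where $\omega\ge\theta$, integration by parts then shows that $k$ changes by $O(\vartheta/\theta^2)$.

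Let $\theta$ be a large multiple of $\vartheta^{1/3}$, and let $u_0$ be the first time, if any, at which $\omega=2\theta$. Before $u_0$, the numbers $r$, $r'$ and $|k|$ agree up to $O(\sqrt\theta)$. In particular, $k$ keeps its sign once $r$ exceeds a multiple of $\sqrt\theta$.

After $u_0$, the functions $r$ and $r'$ do not decrease, and $k$ changes by at most a small multiple of $\theta$ as long as $\omega\ge\theta$. So $\omega$ never returns to $\theta$, and $k$ stays within $O(\theta)$ of its final value $Q$. Hence, for all $u$,

$$k(u)=\operatorname{sign}(Q)\min(r(u),|Q|)+O(\sqrt\theta),\tag{5.7}$$

and the same holds with $r'$. Integrating by parts, $\int r^2dk=Q^3/3+O(\sqrt\theta)$. With (5.3) this is (5.5).

For (5.6), let $x=\min(|Q_{12}|,|Q_{23}|)$. Stop each of the three martingales when its squared norm reaches $x$, or at its end if it never does. By (5.7), the three stopped vectors have squared norm $x+O(\sqrt\theta)$.

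By (a), the product of two stopped vectors is the value of $k$ at the earlier stopping time. So (5.7) shows that, up to signs, the first and the third are both at squared distance $O(\sqrt\theta)$ from the second. Their own product thus has modulus at least $x-O(\sqrt\theta)$. By (5.7) again, this modulus is at most $|Q_{13}|+O(\sqrt\theta)$. ∎

## 6 Ultrametric solution

As in Ref. [1], we define magnetizations by time averages. A *window* $j$ consists of a run and an interval $[t_j,t_j+\Delta]$. Let $\bar m_j$ be the average of $s$ over it, and put

$$\mathcal C_{jk}=\langle\bar m_j,\bar m_k\rangle,\qquad\mathcal K_{jk}=\langle T\bar m_j,\bar m_k\rangle.$$

These are the averages of $C(t,t')$ and of $\int_0^tG(t,u)C(u,t')\,du$, over $t$ in window $j$ and $t'$ in window $k$. The windows may belong to one run or to clones, in any order in time. The relations to be proved are

$$|\mathcal C_{11}-q_*(\beta(t_1))|+|e(t_1)-e_*(\beta(t_1))|\le A_0\tau^5,\tag{6.1}$$

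$$|\mathcal C_{13}|\ge\min(|\mathcal C_{12}|,|\mathcal C_{23}|)-A_0\rho\,\tau,\tag{6.2}$$

$$\big|\mathcal K_{12}-\mathcal C_{12}+\tfrac13\lambda\,\mathcal C_{12}^3\big|\le A_0\rho\,\tau^3.\tag{6.3}$$

There are constants $\tau_0,A_0$ and a function $\Delta_0(\tau)$, depending only on $a$, such that the following two theorems hold for $0<\tau\le\tau_0$ and $\Delta\ge\Delta_0(\tau)$.

**Theorem 1 (slow cooling).** *There are $\varepsilon_0>0$ and $L_0<\infty$, depending on $a,\tau,\Delta$, with the following property. For each rate $\varepsilon\le\varepsilon_0$ there is a set of times of Lebesgue measure at most $L_0$ such that any three windows starting outside it satisfy (6.1)–(6.3) with $\rho=\tau^{1/12}$.*

**Theorem 2 (quench).** *Any three sufficiently late windows satisfy (6.1). They satisfy (6.2) and (6.3) with*

$$\rho=\Big(\tau+\tau^{-5}\big(\Phi_*(\beta_c+\tau)-\Phi(\infty)\big)_+\Big)^{1/12}.$$

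*If $\Phi(\infty)$ equals the equilibrium value $\liminf_NN^{-1}E\log\int e^{\beta s\cdot Js/2-\sum U(s_i)}ds$, then $\rho\lesssim\tau^{1/12}$.*

*Proof of both theorems.* We first replace traps by windows. The set of limits $(\beta,c)$ of calm sequences is compact for locally uniform convergence, by equicontinuity and a diagonal argument. On this set $c(K)-q_*(\beta)$ is continuous, and as $K\to\infty$ it decreases to a limit that is $O(\tau^5)$. By compactness, a single $K$ gives $c(K)-q\lesssim\tau^5$ for all calm sequences.

For $\Delta\ge\Delta_0=K/\tau^5$, (3.5) now gives $\|\bar m-m\|\lesssim\tau^{5/2}$. Recall that $\|Sm\|\lesssim\tau^{5/2}$, and note that $\|m-Wm\|^2=2\langle Sm,m\rangle\lesssim\tau^3$. The replacement therefore changes $\|m\|^2$ by $O(\tau^5)$, since $\langle m,\bar m-m\rangle\to0$. It changes $\langle m,m'\rangle$ by $O(\tau^3)$, and $\langle Sm,m'\rangle$ by $O(\tau^4)$.

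For cooling, let $\mathcal E_j$ be the set of times $t$ with $t<j$ or $\mathcal I([t-j,t+j])>1/j$. Its measure is $O(j^2)$, whatever the rate. Any choice of rates $\varepsilon_j\le1/j$ and times outside $\mathcal E_j$ is calm. So by Section 4, for each $\eta>0$ there is a $j$ such that

$$|e-e_*|\le O\big((\beta-\beta_c)_+^5\big)+\eta\qquad\text{outside }\mathcal E_j,\text{ for }\varepsilon\le1/j.$$

During $\mathcal E_j$ the inverse temperature changes by only $O(\varepsilon j^2)$. Integrating (3.1), we obtain, uniformly in $t$,

$$\Phi(t)\ge\Phi_*(\beta(t))-O(\tau^6)-o(1)\qquad(\varepsilon\to0).\tag{6.4}$$

By (5.4), traps obtained as $\varepsilon\to0$ have $\|\delta\|\lesssim\tau^3$. Lemma 4 therefore applies with $\vartheta\asymp\tau^{1/2}$.

If Theorem 1 failed, then for every $j$ there would be a rate below $1/j$ and three windows starting outside $\mathcal E_j$ that violate it. These form three calm sequences. For $A_0$ large this contradicts Lemmas 3 and 4.

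For the quench, every sequence $t_n\to\infty$ is calm, because $\mathcal I$ is finite. Lemmas 3 and 4 and the sum rule (5.4) give the stated $\rho$. Finally, the equilibrium value is at least the value of $\Phi$ reached by cooling, which is at least $\Phi_*-O(\tau^6)$ by (6.4). ∎

Let us compare these results with Ref. [1]. Applied in all three orders, (6.2) says that the two smallest correlations of a triangle agree in modulus. When the correlations are positive and the one between the extreme times is the smallest, as assumed there, this is the rule $\mathcal C_{13}=\min(\mathcal C_{12},\mathcal C_{23})$. The hierarchy has a continuum of levels: by (b), the overlap of two clones takes every value between $0$ and $\mathcal C_{11}$ as their branching time varies.

For an ultrametric solution with $G=\beta X(C)\partial_{t'}C$, one finds $d^2\mathcal K/d\mathcal C^2=-\beta X(\mathcal C)$. Thus (6.3) is the twice integrated form of $X=2\lambda\mathcal C/\beta_c$. With the Ising constants, this is the law $X=3y\,\mathcal C$, $y=2/3$, of Ref. [1].

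As a check on (6.1), the Ising version of (4.1) gives

$$q_*=x+x^2-x^3+\tfrac52x^4+O(x^5),\qquad x=1-1/\beta.$$

This is the series for the top of the Parisi function that follows from eqs. (11) and (12) of Ref. [24].

## 7 The truncated aging equations

This section is independent of the previous ones, and takes the truncated equations of Ref. [1] as given. Let $y,q>0$, and let $\mathcal C(t,u)$ and $\mathcal G(t,u)$ be continuous for $0\le u\le t$. Put $\lambda=3y/2$ and

$$\gamma(c)=\lambda(q^2-c^2),\qquad\mathcal M(t,u)=\int_u^t\mathcal G(t,u')\,du'.$$

We use only the correlation equation at equal times and the integrated response equation:

$$\int_0^t\mathcal G(t,u)\,\mathcal C(t,u)\,du\to\tfrac23\lambda q^3\qquad(t\to\infty),\tag{7.1}$$

$$\sup_{t\ge u}\Big|\int_u^t\mathcal G(t,u')\big[\mathcal M(u',u)-2\gamma(\mathcal C(t,u'))\big]du'\Big|\to0\qquad(u\to\infty).\tag{7.2}$$

Call the relaxation *monotone* if $\mathcal G\ge0$, if $\mathcal C\in[0,q]$ is nondecreasing in its second time, and if $\mathcal M$ is bounded and nondecreasing in its first time. These properties are part of the picture of Ref. [1], where the system always drifts away and $X\ge0$.

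**Theorem 3.** *Assume (7.1), (7.2), monotone relaxation, and weak long-term memory: $\int_0^u\mathcal G(t,u')\,du'\to0$ for each fixed $u$. Then*

$$\sup_{u\le t}\big|\mathcal M(t,u)-\tfrac32y\,\big(q^2-\mathcal C(t,u)^2\big)\big|\to0\qquad(t\to\infty),$$

*and $\mathcal C(t,u)\to0$ for each fixed $u$. Moreover, uniformly in $u\le t'\le t$,*

$$\mathcal C(t,u)-\min\big(\mathcal C(t,t'),\mathcal C(t',u)\big)\to0\qquad(t'\to\infty).$$

*Proof.* By weak long-term memory, the integral in (7.2) also tends to zero as $t\to\infty$, uniformly in $u\in[0,t]$. Define

$$D_t(u)=\frac12\int_u^t\mathcal G(t,u')\big[\mathcal M(t,u)-\mathcal M(u',u)\big]du'\ \ge0.$$

The total response $\mathcal M(t,0)$ increases to a limit $\ell$, so weak long-term memory gives $D_t(0)\to0$.

Use $x=\mathcal M(t,u)$ as the variable, and write $\mathcal C(t,u)=c_t(x)$. This is nonincreasing in $x$, and (7.2) becomes

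$$D_t=\int_0^x\big(x'-\gamma(c_t(x'))\big)\,dx'+o(1).$$

Take a subsequential limit $c$ of $c_t$, and let $D(x)$ be the corresponding integral. Then $D\ge0$ and $D(0)=D(\ell)=0$. Looking just below $\ell$, we get $\ell\le\max\gamma=\lambda q^2$.

Let $c_0(x)=\sqrt{q^2-x/\lambda}$. Since $D'=\lambda(c^2-c_0^2)$, we have $c-c_0=[D'/\lambda-(c-c_0)^2]/(2c_0)$. Integrate by parts; there is no boundary term, because $D=O(\ell-x)$. We find

$$\int_0^\ell c=\int_0^\ell c_0-\frac1{2\lambda}\int_0^\ell D\,d\Big(\frac1{c_0}\Big)-\int_0^\ell\frac{(c-c_0)^2}{2c_0}.$$

By (7.1), the left side equals $\int_0^{\lambda q^2}c_0$. Both subtracted terms are nonnegative. Hence $\ell=\lambda q^2$, $c=c_0$ and $D\equiv0$.

The $c_t$ are monotone with values in $[0,q]$, and their limit runs continuously from $q$ to $0$. So the convergence is uniform, which is the first claim. The second follows because $\mathcal M(t,u)\to\ell$.

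For the third, keep only $u'\le t'$ in the definition of $D_t$:

$$\big[\mathcal M(t,u)-\mathcal M(t,t')\big]\,\big[\mathcal M(t,u)-\mathcal M(t',u)\big]\le2D_t(u)\to0.$$

Both factors are nonnegative, so the smaller one tends to zero. The first claim converts this into the statement about $\mathcal C$. ∎

## 8 Conclusions

Near the transition, ultrametricity is controlled by one number: the amount by which $\Phi$ falls short of $\Phi_*$, on the scale $\tau^5$. All traps have the same energy up to $O(\tau^5)$. Slow cooling over a range $\tau$ therefore loses only $O(\tau^6)$, and by the sum rule this is too little to violate the triangle relations at leading order.

Several questions remain open. We do not know whether a quench loses an amount of order $\tau^5$. Our control of the microscopic response is the convolved relation (6.3), which by itself does not give $X$ pointwise or all the generalized susceptibilities. Finally, the argument does not reach temperatures far below the transition.

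## Appendix A

We prove Proposition 1 by the discretization method of Ref. [26]. In the drift, replace $Js(t)$ by its value at the last point of a time grid. By (2.2) and stability, the mean square error per spin on bounded intervals tends to zero with the mesh, uniformly in $N$.

Each new configuration $x^k$ is now, site by site, a Lipschitz function of the earlier fields $Jx^j$, with the site's Brownian path as an independent side variable. For such iterations, state evolution [25] states that the empirical law converges, with second moments, to the law obtained from the substitution

$$Jx^k\ \to\ Z^k+\sum_{j<k}E\Big[\frac{\partial x^k}{\partial Z^j}\Big]x^j.$$

Here $Z$ is centred Gaussian, independent of the side variables, with $EZ^jZ^k=Ex^jx^k$. Several runs can be listed in one iteration. This gives the grid version of (2.4).

The derivative $R(t,u)$ of $s(t)$ with respect to the drift at time $u$ solves the grid version of

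$$\partial_tR=-U''(s)R+\beta(t)\int_u^tG(t,u')R(u',u)\,du',\qquad R(u,u)=1,\qquad G=\beta(u)\,ER.$$

Since $U''$ is bounded below, induction along the grid gives $0\le R\le\bar R(t-u)$. Here $\bar R'=C(\bar R+\bar R*\bar R)$ for a constant $C$, so $\bar R$ grows at most exponentially.

As the mesh tends to zero, the covariances converge by the uniform approximation, and the bounded kernels $G$ converge weakly along a subsequence. Gronwall's lemma, applied to the scalar equations for $s$ and $R$, gives (2.4) in the limit. ∎

## Appendix B

We prove (4.6) for a trap with $q>0$. At finite $N$, let $X=s(t_n)$, let $m$ be its conditional mean given $J$ and the noise up to $t_n-K_n$, and let $Y=Jm-\chi m$. With an independent standard Gaussian vector $\xi$, put

$$A=\operatorname{diag}F'(Y_i),\qquad M=A^{-1}+\chi-J,\qquad\hat Y=Y+\sigma A^{-1}(|M|+\eta)^{-1}\xi.$$

Since $A^{-1}=M+J-\chi$, the matrix multiplying $\xi$ has norm at most $5\sigma/\eta$ for $\eta\le1$.

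In this appendix $o(1)$ refers to the limits $N\to\infty$, $n\to\infty$, $\sigma\to0$, $\eta\to0$, in that order. We write $\mathsf h$ for differential entropy and $\mathsf I$ for mutual information. Because $\hat Y$ depends only on $(J,m,\xi)$,

$$\mathsf h(X|J)\le\mathsf h(X|J,\hat Y)+\mathsf h(\hat Y|J)-\mathsf h(\hat Y|J,m).\tag{B.1}$$

We estimate the three terms, starting from the last.

**The determinant.** Let $D=1/F'(Y)+\chi$, under the limit law of $Y$. The spectral law of $M$ tends to the free convolution $\mu$ of the law of $D$ with the semicircle. For deterministic diagonals this is Pastur's theorem, and deviations have probability $e^{-cN^2}$ [27]. A union bound over a net of truncated diagonals therefore allows $A$ to depend on $J$. The ordered eigenvalues of $M$ and $A^{-1}$ differ by at most $4$, which gives uniform integrability of $\log(|M|+\eta)$.

We use the subordination formula [28]. If $\omega$ lies below the support of $D$ and $E(D-\omega)^{-2}<1$, then $x=\omega-E(D-\omega)^{-1}$ lies outside the support of $\mu$, and $\int(x'-x)^{-1}\mu(dx')=E(D-\omega)^{-1}$.

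By marginality this applies to every $\omega<\chi$, and $x$ then runs over $(-\infty,0)$. Integrating from $-\infty$,

$$\int\log(x'-x)\,\mu(dx')=E\log(D-\omega)+\tfrac12\big(E(D-\omega)^{-1}\big)^2.$$

Letting $\omega\uparrow\chi$, we obtain

$$\frac1N\mathsf h(\hat Y|J,m)=\frac12\log(2\pi e\sigma^2)-\frac{\chi^2}2+o(1).\tag{B.2}$$

**The number of traps.** Let $\Psi(y)=y+(\chi-J)F(y)$. Then $E|\Psi(Y)|^2/N\to0$ as $n\to\infty$, and the derivative of $\Psi$ at $Y$ is $MA$. The Taylor remainder at $\hat Y$ has mean square $O(N\sigma^4/\eta^4)$. Hence

$$E|\Psi(\hat Y)|^2\le N\sigma^2(1+o(1)).$$

Let $\phi_\sigma$ and $\phi$ be the centred isotropic Gaussian densities on $\mathbb R^N$ with variances $\sigma^2$ and $V_1=\lim\|Y\|^2$. Let $\pi(y)$ be the mean of $\phi_\sigma(\Psi(y))$ over unconditioned $J$. The integral of $\phi\,\phi_\sigma(\Psi)/\pi$ has mean at most $2$ under conditioned $J$. By the inequalities of Gibbs and Jensen,

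$$\frac1N\mathsf h(\hat Y|J)\le\frac12\log(2\pi e\sigma^2)+\frac12\log(2\pi eV_1)+\frac1NE\log\pi(\hat Y)+o(1).$$

For fixed $x$, the vector $Jx$ is Gaussian with covariance $(|x|^2\,\mathrm{Id}+xx^{\mathsf T})/N$. Therefore

$$\frac1NE\log\pi(\hat Y)=-\frac12\log(2\pi q)-\frac{\|Jm\|^2}{2q}+\frac{\langle m,Jm\rangle^2}{4q^2}+o(1).$$

Here $\langle m,Jm\rangle=2(\chi q+p)$ and $\|Jm\|^2=V_1+3\chi^2q+4\chi p$. Subtract (B.2), and put $d=V_1/q-1$:

$$\frac1N\big[\mathsf h(\hat Y|J)-\mathsf h(\hat Y|J,m)\big]\le\frac{p^2}{q^2}-\frac{d-\log(1+d)}2+o(1).\tag{B.3}$$

By Lemma 3 and (4.3), $d=O(\tau^2)$ and $p/q=d/2+O(\tau^4)$. The terms of order $\tau^4$ cancel, and the right side of (B.3) is $O(\tau^6)+o(1)$.

**The entropy within a trap.** Let $\rho_y$ be the product law with factors proportional to $\exp(-U(s)+\beta\chi s^2/2+\beta y_is)$. Let $\mathsf D$ be the mean relative entropy of the law of $X$ given $(J,\hat Y)$ with respect to $\rho_{\hat Y}$.

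Draw $X^1,\dots,X^k$ independently from that conditional law, and put $\zeta^j=X^j-F(\hat Y)$. Compare this with the reference law in which $J$ is independent of $\hat Y$ and the $X^j$ are drawn from $\rho_{\hat Y}$. The relative entropy is $\mathsf I(J;\hat Y)+k\mathsf D$. Under the reference law, the exponential of

$$\Xi=\frac\beta2\sum_j\zeta^j\cdot J\zeta^j-\frac{\beta^2}{4N}\sum_{j,l}(\zeta^j\cdot\zeta^l)^2$$

has mean at most $2$. Hence $E\,\Xi\le\mathsf I(J;\hat Y)+k\mathsf D+\log2$. By (B.2) and the bound on $E|\hat Y|^2$, we also have $\mathsf I(J;\hat Y)\le N(\log(1/\sigma)+O(1))$.

By (3.6), each index $j$ contributes $N(\chi^2/2-\chi^2/4+o(1))$ to $E\,\Xi$, counting the term $l=j$.

For $j\ne l$, sample each $X^j$ together with its own past and conditional mean $m^j$. Given $J$ and this past, $X^j-m^j$ is centred and independent of $\zeta^l$. Its covariance has norm $o(N)$, because the fluctuations of two clones are asymptotically orthogonal. Also $m^j-F(\hat Y)$ is $O(\sigma/\eta)$ per spin. So each term with $j\neq l$ is $O(N\sigma^2/\eta^2)$.

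Choosing $k=\lceil1/\sigma\rceil$ gives $\mathsf D\ge N(\chi^2/4-o(1))$. Written out, this is

$$\frac1N\Big[\mathsf h(X|J,\hat Y)-\sum_iEU(X_i)\Big]\le E\Lambda_{\beta\chi}(\beta Y)-\frac{\beta\chi(q+v)}2-\beta(\chi q+2p)-\frac{\chi^2}4+o(1).$$

Add $\beta e=\beta(\chi q+p)+\chi^2/2$, and use $\beta v=\chi$, (B.1) and (B.3). The result is (4.6). ∎
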